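# Convergence and divergence of the self-consistent field iteration for multiple graph clustering with fixed association weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ng cluster $M$ graphs on $N$ common vertices into $K$ groups by a self-consistent field (SCF) iteration that also learns the association between the graphs. For a version with fixed weights and a Fermi–Dirac filter of parameter $\beta$, they prove contraction when the coupling $\alpha$ is at most a constant times $1/(\beta N^4)$. We study the same version with nonnegative weights and real symmetric blocks. We find the exact worst-case contraction threshold for all $M,N,K$. Since contraction forces the learned association to vanish, we also prove convergence beyond it. No restriction is needed on edges of the weight graph that lie on no cycle. If all off-diagonal weights and starting associations are positive and $K\le N$, the iteration converges to a nonzero association for all sufficiently large $\alpha$, with or without the filter and with no eigenvalue gap assumption. Nonconvergent examples then give two characterizations. Convergence holds for all couplings, sizes, data and starts exactly when the weight graph is a forest. For equal weights $w$, $M\ge3$ and $3N/2\le K\le MN-3N/2$, the filtered iteration converges for all data and starts exactly when $\alpha\beta Nw\le4$.

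**Keywords** Spectral clustering · Multiple graphs · Nonlinear eigenvalue problem · Self-consistent field iteration · Global convergence

## 1 Introduction

Gene coexpression networks of related cancers share functional modules, so it is useful to cluster them jointly. Liu and Ng (2022) place the adjacency matrices on the diagonal of a block matrix and couple two graphs according to the overlap of their spectral embeddings. The embeddings and overlaps are then updated in turn by an SCF iteration.

Their convergence theorem concerns a model in which the normalizing factors of the overlaps are replaced by a fixed weight matrix $W$, and the spectral projector by a Fermi–Dirac filter. It states that the update is a contraction when

$$\alpha\le \frac{4}{M^3N^4(M-1)(M\sqrt M+1)\,\beta\,\|W\|_1}.\tag{1}$$

This condition has two limitations. First, for their four-cancer dataset it permits only $\alpha\beta w\lesssim10^{-17}$ when all weights equal $w$. Second, zero association is always a fixed point. Any global contraction theorem, whatever its constant, therefore covers only runs that end with all graphs uncoupled.

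In this paper we address both limitations for the same model. We replace (1) by the optimal contraction condition, and we prove convergence in regimes where the limit can be nonzero. The central issue is the absolute value in the update: the iteration can fail only if overlaps keep becoming negative. We show that they stay nonnegative on bridges of the weight graph and, for $K\le N$ with positive weights and starts, under strong coupling. On cycles we construct examples in which negative overlaps destroy convergence.

Section 2 reviews earlier work, Sect. 3 describes the model, and Sect. 4 states the results. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Related work

### 2.1 Contraction of the SCF iteration

The proof of (1) follows Yang et al. (2009). Better global conditions for related or more general problems were given by Liu et al. (2014, 2015) and Cai et al. (2018). For the undamped iteration, they require the nonlinearity to be small compared with an eigenvalue gap or with $1/\beta$. Bai et al. (2022) determine the sharp local rate.

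The best general estimate for the filter is that it is $\beta/4$-Lipschitz in the Frobenius norm. This follows from strong convexity of the Fermi entropy; see Kang et al. (2026) for a recent account. In our model it gives contraction when $\alpha\beta Nw_{\max}<4$, where $w_{\max}$ is the largest weight. Theorem 1 has this constant when $N\le K\le(M-1)N$ and a strictly better one otherwise, in particular in the clustering range $K<N$.

### 2.2 Energy methods

Bai and Lu (2024) and Li (2023) prove global convergence results for SCF iterations arising from the maximization of convex functions. Łojasiewicz inequalities yield convergence of whole sequences in Hartree–Fock theory (Levitt 2012) and in difference-of-convex programming (Le Thi et al. 2018). We use this method in the form given by Attouch et al. (2013). Our energy contains the nonconvex terms $t|t|$, so the convex theory does not apply directly.

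Two-cycles are a known failure of Roothaan's iteration (Cancès and Le Bris 2000). Our examples instead come from the corner of the absolute value, as in the border-collision bifurcations of Nusse and Yorke (1992).

### 2.3 Coupled graphs

Huang et al. (2026) prove global convergence of another multilayer spectral method under a bound on its coupling parameters. Taylor et al. (2021) identify the strong-coupling limit of the leading eigenvector for a fixed interlayer matrix. Lemma 6 below is an entrywise relative estimate in this spirit. It covers $N$ eigenvectors and is uniform enough to allow the interlayer matrix to change at every step.

## 3 The model

### 3.1 Block matrix and association graph

Let $M\ge2$, $1\le K<MN$ and $\alpha>0$. The *data* are $A=\mathrm{diag}(A_1,\dots,A_M)$, where the $A_m$ are real symmetric $N\times N$ matrices, as in the convergence analysis of Liu and Ng.

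The $M\times M$ weight matrix $W\neq0$ is symmetric and nonnegative with zero diagonal. The *association graph* $G$ has vertices $1,\dots,M$ and edge set $E=\{\{i,j\}:w_{ij}>0\}$. Its smallest and largest edge weights are $w_{\min}$ and $w_{\max}$. An *association* is a symmetric nonnegative matrix $\Gamma$ supported on $E$. Entries outside $E$ never affect the iteration. Put

$$H(\Gamma)=A+\alpha\,(W\odot\Gamma)\otimes I_N ,$$

where $\odot$ is the entrywise product. For a block matrix $P$, let $\mathrm{Tr}_2(P)$ be the $M\times M$ matrix of the traces of its blocks. Eigenvalues are listed in decreasing order.

### 3.2 The SCF iteration

For $0<\beta<\infty$, let

$$P_\beta(H)=f(H),\qquad f(t)=\frac1{1+e^{-\beta(t-\mu)}},$$

where $\mu$ is determined by $\mathrm{Tr}f(H)=K$. (The decreasing filter printed by Liu and Ng gives the same iteration with $K$ replaced by $MN-K$.) For $\beta=\infty$, let $P_\infty(H)=XX^T$, where $X$ is any choice of $K$ orthonormal leading eigenvectors. This is the unfiltered iteration.

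From a start $\Gamma^0$, compute

$$P^n=P_\beta(H(\Gamma^{n-1})),\qquad \Gamma^n_{ij}=|\mathrm{Tr}_2(P^n)_{ij}|\quad(\{i,j\}\in E).\tag{2}$$

We write $\Gamma^n=F(\Gamma^{n-1})$. When $\beta=\infty$, a fixed point is an association reproduced by some choice of $X$. The scaling $(A,\alpha,\beta)\mapsto(\sigma A,\sigma\alpha,\beta/\sigma)$ with $\sigma>0$ leaves $F$ unchanged.

## 4 Convergence results

Throughout,

$$r=\min\{K,\,N,\,MN-K\},\qquad \kappa=\frac{r(2N-r)}{4N}.$$

Thus $\kappa\le\min\{N/4,\,r/2\}$.

### 4.1 The contraction threshold

**Theorem 1** *Let $\beta<\infty$ and $\rho=\alpha\beta\kappa w_{\max}$. For all data,*

$$\|F(\Gamma)-F(\Gamma')\|_F\le\rho\,\|\Gamma-\Gamma'\|_F .$$

*If $\rho\le1$, then $\Gamma^n\to0$ from every start. If $\rho>1$, there are data for which $F$ has two fixed points, and so is not a contraction in any metric.*

### 4.2 Convergence without contraction

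Let $L=\beta\kappa$ if $\beta<\infty$. If $\beta=\infty$, let $L=r/\delta$, where $\delta\ge0$ is a lower bound for the gaps $\lambda_K-\lambda_{K+1}$ of the matrices $H(\Gamma^n)$. We allow $\delta=0$, in which case $L=\infty$.

**Theorem 2** *Suppose that $\alpha Lw_e<1$ for every edge $e$ that lies on a cycle of $G$. Then $\sum_n\|\Gamma^{n+1}-\Gamma^n\|_F<\infty$, and $\Gamma^n$ converges to a fixed point. If $G$ is a forest, this holds for all $\alpha$, all $\beta\le\infty$, all data and all starts, with no gap assumption.*

The next theorem treats strong coupling on the complete graph. Let $\Delta=\lambda_1(A)-\lambda_{MN}(A)$, and write $\mathrm{gap}(B)=\lambda_1(B)-\lambda_2(B)$.

**Theorem 3** *Let $G$ be complete and $K\le N$. In each of the following cases, $\Gamma^n$ converges to a fixed point $\Gamma^*$ with $\|\Gamma^*\|_F\ge2K/5$.*

*(a) $\beta=\infty$, $\ \alpha\,\mathrm{gap}(W\odot\Gamma^0)>20M\Delta$, and $\alpha Kw_{\min}^2\ge180\,M\Delta\,w_{\max}$.*

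*(b) $\beta<\infty$, all off-diagonal entries of $\Gamma^0$ are positive, and $\alpha\ge\alpha_0$ for a finite $\alpha_0=\alpha_0(A,W,K,\beta,\Gamma^0)$.*

By the Perron–Frobenius theorem, (a) applies for all large $\alpha$ whenever $\Gamma^0$ is irreducible. Neither part assumes a gap at the $K$th eigenvalue.

### 4.3 Nonconvergence and exact criteria

**Theorem 4** *(a) Let $\beta<\infty$, and let $G$ contain a triangle whose three weights equal $w$. Put*

$$N_0=\min\{N,\lfloor2K/3\rfloor,\lfloor2(MN-K)/3\rfloor\}.$$

*If $\alpha\beta N_0w>4$, there are diagonal data for which (2) has an orbit of least period two.*

*(b) Let $G$ contain a cycle, and let $\ell$ be the length of a shortest one. Let $N\ge\ell+1$ and $\ell+2\le K\le MN-2\ell+2$. There is a finite $C=C(W,N,K)$ with the following property. If $\alpha\beta\ge C$, and in particular if $\beta=\infty$, then for all data in a nonempty open set, (2) fails to converge from a set of starts of positive Lebesgue measure in $\mathbb R^E$.*

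For $\beta=\infty$ and suitable $N$ and $\alpha$, the failure in (b) also occurs with $0$–$1$ adjacency matrices; see the end of the Appendix.

**Corollary 1** *(i) Fix $W$ and $\beta\le\infty$. The iteration converges for all $\alpha,N,K$, data and starts if and only if $G$ is a forest.*

*(ii) Let $M\ge3$ and $\beta<\infty$, and let all off-diagonal weights equal $w$. If $3N/2\le K\le MN-3N/2$, the iteration converges for all data and starts if and only if $\alpha\beta Nw\le4$.*

*(iii) With $M,\beta,W$ as in (ii) and any $2\le K\le MN-2$, the iteration always converges if $\alpha\beta\kappa w\le1$. It fails for some data and start if $\alpha\beta\kappa w>4$.*

The corollary follows from Theorems 1, 2 and 4, because $r=N_0=N$ in (ii) and $N_0\ge r/2\ge\kappa$ in (iii).

Table 1 uses the sizes of the first experiment of Liu and Ng.

**Table 1** Approximate thresholds for $M=4$, $N=2831$, $K=533$ and equal weights

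| Statement | $\alpha\beta w$ |
|---|---|
| Convergence by (1) | up to $1.2\times10^{-17}$ |
| Convergence by the general $\beta/4$ estimate | up to $1.4\times10^{-3}$ |
| Convergence by Theorem 1 | up to $4.1\times10^{-3}$ |
| A two-cycle for some data, by Theorem 4(a) | above $1.13\times10^{-2}$ |

## 5 Concluding remarks

For the fixed-weight model, we have determined the worst-case contraction threshold and the association graphs that guarantee convergence at every coupling. We have also shown that strong coupling gives a nonzero limit under the hypotheses of Theorem 3.

Several questions remain. For equal weights and $2\le K<3N/2$, the worst-case convergence threshold is determined only within a factor of four. The sharpness statements range over real symmetric blocks and arbitrary starts, so adjacency matrices or a special initialization may allow better constants. Finally, like the theorem of Liu and Ng, our results do not cover the normalized update used in their experiments.

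## Appendix: Convergence analysis

### A.1 The basic inequality and the proof of Theorem 1

Write $q(t)=t(1-t)$.

**Lemma 1** *If $p\in(0,1)^M$, $\sum p_i=K/N$ and $\sum z_i=0$, then $\sum z_i^2/q(p_i)\ge(N/\kappa)\|z\|^2$.*

*Proof* Put $k=K/N$ and $\lambda=\kappa/N$. If $r=N$, then $\lambda=1/4$ and the claim is clear. Replacing $p_i$ by $1-p_i$ exchanges $K$ and $MN-K$. So we may assume $k<1$, and then $\lambda=q(k/2)$.

Let $c(t)=1/q(t)-1/\lambda$. We must show $\sum c(p_i)z_i^2\ge0$. This is clear if all $p_i\le k/2$. Otherwise, say $p_1>k/2$, and put $s=k-p_1<k/2$.

On $(0,k/2)$, the function $tc(t)=1/(1-t)-t/\lambda$ is positive and decreasing. Hence $\sum_{i\ge2}1/c(p_i)\le1/c(s)$. The Cauchy–Schwarz inequality gives $\sum_{i\ge2}c(p_i)z_i^2\ge c(s)z_1^2$. Finally, $c(p_1)+c(s)\ge2c(k/2)=0$ by convexity. □

For $\beta<\infty$, let $\mathcal D=\{Q:0\preceq Q\preceq I,\ \mathrm{Tr}\,Q=K\}$ and

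$$J(Q)=-\mathrm{Tr}(AQ)+\beta^{-1}\mathrm{Tr}[Q\log Q+(I-Q)\log(I-Q)].$$

For $\beta=\infty$, let $\mathcal D$ be the set of orthogonal projectors of rank $K$, and let $J(Q)=-\mathrm{Tr}(AQ)$.

**Lemma 2** *Let $B$ be symmetric, $H=A+B\otimes I_N$ and $P=P_\beta(H)$. If $\beta=\infty$, assume $\lambda_K(H)-\lambda_{K+1}(H)\ge\delta$. Then for every $Q\in\mathcal D$,*

$$J(Q)-J(P)-\langle B,\mathrm{Tr}_2(Q-P)\rangle\ge\frac1{2L}\|\mathrm{Tr}_2(Q-P)\|_F^2.\tag{3}$$

*For $\beta<\infty$, the inequality is strict if $\mathrm{Tr}_2(Q-P)\ne0$.*

*Proof* Let $\beta<\infty$. Since $\log P-\log(I-P)=\beta(H-\mu I)$, the left side of (3) equals

$$\beta^{-1}[D(Q\|P)+D(I-Q\|I-P)],\qquad D(Q\|P)=\mathrm{Tr}\,Q(\log Q-\log P).$$

We use the monotonicity of relative entropy (Lindblad 1975): for orthogonal projectors $\Pi_i$ with sum $I$,

$$D(Q\|P)\ge\sum_i\mathrm{Tr}(\Pi_iQ)\log\frac{\mathrm{Tr}(\Pi_iQ)}{\mathrm{Tr}(\Pi_iP)}.$$

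Take $\Pi_i=u_iu_i^T\otimes I_N$, where $(u_i)$ is an orthonormal eigenbasis of $\mathrm{Tr}_2(Q-P)$. Put $p_i=\mathrm{Tr}(\Pi_iP)/N$ and $z_i=\mathrm{Tr}(\Pi_i(Q-P))/N$. Then $N\|z\|=\|\mathrm{Tr}_2(Q-P)\|_F$. Apply monotonicity to both entropies, then Taylor's formula and Lemma 1:

$$D(Q\|P)+D(I-Q\|I-P)\ge N\int_0^1(1-s)\sum_i\frac{z_i^2}{q(p_i+sz_i)}\,ds\ge\frac{N^2\|z\|^2}{2\kappa}.$$

If $z\ne0$, the sum is strictly convex in $s$, so the last inequality is strict.

Now let $\beta=\infty$ and $Z=Q-P$. In an eigenbasis of $H$, the left side of (3) satisfies

$$\mathrm{Tr}\,H(P-Q)\ge\delta(K-\mathrm{Tr}\,PQ)=\tfrac\delta2\|Z\|_F^2.$$

It remains to show $\|\mathrm{Tr}_2Z\|_F^2\le r\|Z\|_F^2$. Cauchy–Schwarz gives this with $N$ in place of $r$. The positive and negative parts $Z_\pm$ have rank at most $\min\{K,MN-K\}$, and $\mathrm{Tr}_2Z_\pm\succeq0$. Therefore

$$\|\mathrm{Tr}_2Z\|_F^2\le(\mathrm{Tr}Z_+)^2+(\mathrm{Tr}Z_-)^2\le\min\{K,MN-K\}\|Z\|_F^2.\qquad\square$$

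*Proof of Theorem 1* Let $B=\alpha W\odot\Gamma$ and $T=\mathrm{Tr}_2P_\beta(H(\Gamma))$. Define $B'$ and $T'$ from $\Gamma'$ in the same way. Adding the two instances of (3) gives

$$\|T-T'\|_F^2\le L\langle B-B',T-T'\rangle,$$

with strict inequality if $T\ne T'$. This proves the Lipschitz bound.

Since $H(0)$ is block diagonal, $F(0)=0$. If $\rho\le1$, it follows that $\|F(\Gamma)\|_F<\|\Gamma\|_F$ for $\Gamma\ne0$. The norms $\|\Gamma^n\|_F$ then converge. Every cluster point $\Gamma$ satisfies $\|F(\Gamma)\|_F=\|\Gamma\|_F$, and so is zero.

Suppose $\rho>1$ and, say, $w_{12}=w_{\max}$. Put $p=r/(2N)$ if $K\le(M-1)N$, and $p=1-r/(2N)$ otherwise. Then $Nq(p)=\kappa$ and $0\le K/N-2p\le M-2$. If $M>2$, move $p$ slightly so that both inequalities are strict and $\alpha\beta w_{12}Nq(p)>1$ still holds.

Choose $A_m=a_mI$ so that, with $\mu=0$, we have $f(a_1)=f(a_2)=p$ and $f(a_m)=(K/N-2p)/(M-2)$ for $m>2$. The associations supported on $\{1,2\}$ form an invariant ray. On it, $F$ is

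$$\gamma\mapsto\tfrac N2\,[f(a_1+\alpha w_{12}\gamma)-f(a_1-\alpha w_{12}\gamma)],$$

where $\mu$ depends continuously on $\gamma$. This map is bounded and continuous, and its slope at zero is $\alpha\beta w_{12}Nq(p)>1$. It therefore has a positive fixed point. □

### A.2 Energy decrease and the proof of Theorem 2

For $Q\in\mathcal D$, let $t(Q)\in\mathbb R^E$ list the entries of $\mathrm{Tr}_2Q$ on the edges. Put $t^n=t(P^n)$.

**Lemma 3** *Suppose that each edge $e$ satisfies either $\alpha Lw_e<1$, or $t_e^n\ge0$ for all $n\ge1$. Then $\sum_n\|t^{n+1}-t^n\|<\infty$, and $\Gamma^n$ converges to a fixed point.*

*Proof* We use Theorem 2.9 of Attouch et al. (2013). It states that a sequence $(t^n)$ has finite length if a proper lower semicontinuous function $\mathcal E$ with the Kurdyka–Łojasiewicz (KL) property satisfies the following, for some $a,b>0$:

- (H1) $\mathcal E(t^{n+1})+a\|t^{n+1}-t^n\|^2\le\mathcal E(t^n)$.
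- (H2) The limiting subdifferential $\partial\mathcal E(t^{n+1})$ contains a vector of norm at most $b\|t^{n+1}-t^n\|$.
- (H3) Along some subsequence, $t^n\to t^*$ and $\mathcal E(t^n)\to\mathcal E(t^*)$.

With $\min\emptyset=+\infty$, define

$$\Psi(t)=\tfrac12\min\{J(Q):Q\in\mathcal D,\ t(Q)=t\},\qquad h(t)=\tfrac\alpha2\sum_ew_et_e|t_e|,\qquad\mathcal E=\Psi-h.$$

Since $\mathcal D$ is compact and $J$ is continuous, $\mathcal E$ is proper and lower semicontinuous. It is definable in the real exponential field, which is o-minimal (Wilkie 1996). Proper lower semicontinuous functions definable in an o-minimal structure have the KL property (Bolte et al. 2007).

The vector $\nabla h(t^n)=(\alpha w_e|t^n_e|)_e$ lists the couplings used to compute $P^{n+1}$. Each edge occurs twice in (3). Hence $\Psi(t^{n+1})=J(P^{n+1})/2$ and, for all $t$,

$$\Psi(t)\ge\Psi(t^{n+1})+\langle\nabla h(t^n),t-t^{n+1}\rangle+\tfrac1{2L}\|t-t^{n+1}\|^2.\tag{4}$$

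Put $d=t^{n+1}-t^n$ and take $t=t^n$ in (4). This gives

$$\mathcal E(t^n)-\mathcal E(t^{n+1})\ge\tfrac1{2L}\|d\|^2+h(t^{n+1})-h(t^n)-\langle\nabla h(t^n),d\rangle.$$

Every edge contributes at least $\frac12(1/L-\alpha w_e)d_e^2$ to the right side. An edge with $t^n_e,t^{n+1}_e\ge0$ contributes $\frac12(1/L+\alpha w_e)d_e^2$. This proves (H1).

By (4), $\nabla h(t^n)-\nabla h(t^{n+1})\in\partial\mathcal E(t^{n+1})$. This proves (H2) with $b=\alpha w_{\max}$.

The sequence is bounded, so it has a cluster point $t^*$. Taking $t=t^*$ in (4) and using lower semicontinuity proves (H3).

Thus $\Gamma^n$ converges to some $\Gamma^*$. By (3), any cluster point of $P^n$ minimizes $J(Q)-\alpha\langle W\odot\Gamma^*,\mathrm{Tr}_2Q\rangle$ on $\mathcal D$. It is therefore a value of $P_\beta(H(\Gamma^*))$, and $\Gamma^*$ is a fixed point. □

**Lemma 4** *If $L<\infty$ and $e$ lies on no cycle of $G$, then $t^n_e\ge0$ for all $n\ge1$. If $L=\infty$, the projectors can be rechosen so that this holds for all such edges, without changing the sequence $\Gamma^n$.*

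*Proof* There is a cut of $G$ whose only edge is $e$. Let $\Sigma$ be the diagonal matrix equal to $1$ on one side of the cut and $-1$ on the other. Put $Q=(\Sigma\otimes I)P^n(\Sigma\otimes I)$. Then $J(Q)=J(P^n)$, and $t(Q)$ differs from $t^n$ only in the sign of coordinate $e$. With $B_e=\alpha w_e\Gamma_e^{n-1}\ge0$, inequality (3) gives

$$B_e\,t^n_e\ge(t^n_e)^2/L.$$

So $t^n_e\ge0$ unless $L=\infty$ and $B_e=0$. In that case $\Sigma\otimes I$ commutes with $H(\Gamma^{n-1})$, and we may replace $P^n$ by $Q$. □

Theorem 2 follows from Lemmas 3 and 4.

### A.3 Strong coupling and the proof of Theorem 3

In this subsection, $B\ne0$ is symmetric and nonnegative with zero diagonal. We write $\lambda=\lambda_1(B)$ and $g=\mathrm{gap}(B)$, and let $v\ge0$ be a unit eigenvector for $\lambda$. The symbol $\le$ between vectors or matrices is entrywise.

We have $\lambda v_i^2=\sum_jB_{ij}v_iv_j\le\frac12v^TBv$. This gives the known bound (cf. Papendieck and Recht 2000)

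$$v_i^2\le\tfrac12.\tag{5}$$

For $0<a\le b$, let $\mathcal B(a,b)$ be the set of such $B$ for which there is a unit vector $u\ge0$ with all $u_i^2\le\frac12$ and

$$a\,u_iu_j\le B_{ij}\le b\,u_iu_j\qquad(i\ne j).$$

**Lemma 5** *If $B\in\mathcal B(a,b)$, then $a/2\le\lambda\le b$, $\ g\ge a^2/(2b)$, and $v\ge au/(2b)$.*

*Proof* We have $\lambda\ge u^TBu\ge a(1-\sum u_i^4)\ge a/2$. From $B\le buu^T$ we get $\lambda\le b$ and $\lambda v\le bu$.

Write $B=auu^T-a\,\mathrm{diag}(u_i^2)+Y$, where $0\le Y\le(1-a/b)B$. Weyl's inequality and monotonicity of the Perron root give $\lambda_2(B)\le\lambda_1(Y)\le(1-a/b)\lambda$. So $g\ge a\lambda/b\ge a^2/(2b)$.

Finally, by (5),

$$\lambda v_i\ge au_i\sum_{j\ne i}u_jv_j\ge au_i\frac\lambda b(1-v_i^2)\ge\frac{a\lambda}{2b}u_i.\qquad\square$$

**Lemma 6** *Suppose $g>20M\Delta$. Let $x=(x_1,\dots,x_M)$, with $x_i\in\mathbb R^N$, be a unit eigenvector for one of the $N$ largest eigenvalues of $A+B\otimes I_N$. Then for all $i,j$,*

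$$0.62\,v_iv_j\le x_i^Tx_j\le1.57\,v_iv_j.$$

*Proof* Choose $m$ with $v_m^2\ge1/M$. A prime will denote deletion of the index $m$.

A unit vector $y$ with $y_m=0$ has $(y^Tv)^2\le1-v_m^2$, and hence $y^TBy\le\lambda-g/M$. So $\lambda_1(B')\le\lambda-g/M$. By interlacing, the other eigenvalues of $B'$ are at most $\lambda-g$. Thus $R=(\lambda I-B')^{-1}$ is positive definite and entrywise nonnegative, and

$$\Delta\,\mathrm{Tr}R\le2M\Delta/g\le\tfrac1{10}.$$

We use the path product inequality $R_{ik}R_{kj}\le R_{kk}R_{ij}$ (see Johnson and Smith 1999). It is trivial if $k\in\{i,j\}$. Otherwise, $R_{ij}-R_{ik}R_{kj}/R_{kk}$ is an entry of the nonnegative inverse of a principal submatrix of $\lambda I-B'$. Summing over $k$ gives $R^2\le(\mathrm{Tr}R)R$. Since $v'=R\,(v_mB_{jm})_{j\ne m}$, we obtain

$$\Delta Rv'\le v'/10.\tag{6}$$

By Weyl's inequality, the eigenvalue of $x$ is $\lambda+\tau$ with $\lambda_{MN}(A)\le\tau\le\lambda_1(A)$. Put $z=x_m/v_m$ and $\xi_j=x_j-v_jz$. Then $\xi_m=0$ and

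$$\lambda\xi_j-\sum_kB_{jk}\xi_k=(A_j-\tau I)x_j .$$

Since $\|A_j-\tau I\|_2\le\Delta$, the vector $\eta=(\|\xi_j\|)_{j\ne m}$ satisfies $\eta\le\Delta R(\|z\|v'+\eta)$. Iterating this, and using (6) and $\|\Delta R\|_2\le1/10$, gives $\|\xi_j\|\le v_j\|z\|/9$.

As $\|x\|=1$, it follows that $9/10\le\|z\|\le9/8$. It also follows that

$$\tfrac{62}{81}\,v_iv_j\|z\|^2\le x_i^Tx_j\le\tfrac{100}{81}\,v_iv_j\|z\|^2.$$

These two estimates prove the lemma. □

*Proof of Theorem 3* We show that at every step, with $B=\alpha W\odot\Gamma^n$,

$$\tfrac35Kv_iv_j\le\mathrm{Tr}_2(P^{n+1})_{ij}\le\tfrac85Kv_iv_j\qquad(i\ne j).\tag{7}$$

Lemma 3 then gives convergence, and (5) gives $\|\Gamma^{n+1}\|_F^2\ge9K^2/50>(2K/5)^2$. Note that (5) and (7) place the next coupling matrix in $\mathcal B(a,b)$, where

$$a=\tfrac35\alpha Kw_{\min},\qquad b=\tfrac85\alpha Kw_{\max}.$$

(a) Since $K\le N$, Lemma 6 gives (7) whenever $g>20M\Delta$. This holds at the start by assumption. At each later step, Lemma 5 gives

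$$g\ge\frac{9\alpha Kw_{\min}^2}{80w_{\max}}>20M\Delta.$$

(b) Choose $0<c_1\le\frac35Kw_{\min}$ and $c_2\ge\frac85Kw_{\max}$ with $W\odot\Gamma^0\in\mathcal B(c_1,c_2)$, taking $u$ constant. It suffices to prove (7) for all $B\in\mathcal B(c_1\alpha,c_2\alpha)$ when $\alpha$ is large. The estimates below are uniform in $B$. By Lemma 5, both $\lambda$ and $g$ are of exact order $\alpha$.

Shift $A$ so that its spectrum lies in $[0,\Delta]$, and put $H=A+B\otimes I_N$. The $N$ largest eigenvalues of $H$ are at least $\lambda$. The others lie in $\mathcal I=[-\lambda,\lambda-g+\Delta]$, and $\lambda_{N+1}(H)\ge\lambda-g$. If $\mu\le\lambda-2g/3$, then for large $\alpha$

$$\mathrm{Tr}f(H)\ge N-Ne^{-2\beta g/3}+(1+e^{\beta g/3})^{-1}>N\ge K,$$

which is impossible. So $\mu>\lambda-2g/3$.

Let $\chi$ be a smooth cutoff that equals $1$ on $\mathcal I$, vanishes at distance at least $1$ from $\mathcal I$, and has uniformly bounded derivatives up to order four. Then $\varphi=\chi f$ and its first four derivatives are $O(e^{-\beta g/3})$. Hence $\varphi(t)=\int e^{\mathrm ist}\hat\varphi(s)\,ds$ with

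$$\int(|s|+s^2)|\hat\varphi(s)|\,ds=O(\alpha e^{-\beta g/3}).$$

Apply Duhamel's formula once on each side of $e^{\mathrm isH}$, with the block diagonal matrix $A$ as the unperturbed part. If $B_{i\cdot}$ denotes row $i$ of $B$, then for $i\ne j$

$$\|(e^{\mathrm isH})_{ij}\|_2\le|s|B_{ij}+\tfrac12s^2\|B_{i\cdot}\|\,\|B_{j\cdot}\|=O(\alpha^2)(|s|+s^2)\,v_iv_j.$$

The last step uses $u\le(2c_2/c_1)v$ from Lemma 5. Therefore $\mathrm{Tr}_2(\varphi(H))_{ij}=o(1)\,v_iv_j$.

The remaining part $f(H)-\varphi(H)$ is a nonnegative combination of the projectors onto the $N$ leading eigenvectors, with total weight $K-o(1)$. Lemma 6 now gives (7) for large $\alpha$. □

### A.4 Proof of Theorem 4

We start from diagonal data $A_m=\mathrm{diag}(a_{m1},\dots,a_{mN})$ and use $B=\alpha W\odot\Gamma$ as the state. Then $H$ is the direct sum of the $N$ *channels* $\mathrm{diag}(a_{1\nu},\dots,a_{M\nu})+B$. We call the numbers $a_{m\nu}$ *levels*. The *signed update* is the update of $B$ with the absolute value in (2) omitted. Square brackets after a function denote divided differences.

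*Proof of (a)* By scaling, assume $\beta=2$. Let the triangle be $\{1,2,3\}$. States supported on it form an invariant set. With $f_0=(1+\tanh)/2$, define

$$m_1=\alpha w\sum_\nu f_0[a_{1\nu},a_{2\nu}],\qquad m_2=\alpha w\sum_\nu f_0[a_{2\nu},a_{3\nu}],$$

$$s=\alpha w\sum_\nu f_0[a_{1\nu},a_{3\nu}],\qquad c=\alpha w\sum_\nu f_0[a_{1\nu},a_{2\nu},a_{3\nu}].$$

*Step 1: the data.* We construct an analytic family of data, parametrized by $(m_1,m_2)$ near $(1,1)$, with

$$\sum_{m,\nu}f_0(a_{m\nu})=K,\qquad s>1,\qquad c<0.\tag{8}$$

In $N_0$ channels, give the triangle the levels $(d_1,d_2,d_3)$. Of the other $MN-3N_0$ levels, set $\lfloor K-3N_0/2\rfloor$ to $\Lambda$, one to $0$ if $N_0$ is odd, and the rest to $-\Lambda$. The definition of $N_0$ makes this possible.

The contributions of these other levels do not depend on the $d_i$. As $\Lambda\to\infty$, their contributions to $m_1,m_2,s,c$ tend to zero, and their contribution to the sum in (8) tends to $K-3N_0/2$.

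Put $\theta=\alpha wN_0/2>1$ and

$$\Theta(d_1,d_2,d_3)=\Big(\theta\tanh[d_1,d_2],\ \theta\tanh[d_2,d_3],\ \sum_i\tanh d_i\Big).$$

By the inverse function theorem, it suffices to find a regular point with $\Theta=(1,1,0)$ at which the limiting values of $s$ and $c$ satisfy (8).

Consider the curve $(d,b,d)$, where $d=-\mathrm{artanh}\,\tau$, $b=\mathrm{artanh}\,2\tau$ and $0<\tau<\frac12$. On it, $\Theta=(\theta/\zeta,\theta/\zeta,0)$ with

$$\zeta(\tau)=\frac{\mathrm{artanh}\,\tau+\mathrm{artanh}\,2\tau}{3\tau}=\sum_{j\ge0}\frac{1+2^{2j+1}}{3(2j+1)}\,\tau^{2j}.$$

The first two coefficients equal $1$ and all later ones exceed $1$. Hence $\zeta'>0$ and $\zeta(\tau)>1/(1-\tau^2)$. Also, $\zeta$ ranges over $(1,\infty)$. Choose $\tau$ with $\zeta(\tau)=\theta$. The limiting values are then

$$s=\theta(1-\tau^2)>1,\qquad c=\theta\tanh[d,d,b]=\frac{1-s}{b-d}<0.$$

The derivative of $\Theta$ sends the tangent of the curve to a nonzero multiple of $(1,1,0)$. It sends $(1,0,-1)$ to $c\,(1,-1,0)$, and $(1,1,1)$ to a vector with positive third entry. So the point is regular.

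*Step 2: the orbit.* Put $(B_{12},B_{23},B_{13})=(\varepsilon u_1,\varepsilon u_2,\varepsilon^2z)$. The parameter $\mu$ is analytic in $B$ and the data, and $\mu=O(\varepsilon)$ by (8). For a diagonal matrix $D_0=\mathrm{diag}(a_i)$ and $i\ne j$, the resolvent expansion gives

$$f(D_0+B)_{ij}=f[a_i,a_j]B_{ij}+\sum_kf[a_i,a_k,a_j]B_{ik}B_{kj}+O(\|B\|^3).$$

So in the coordinates $(u_1,u_2,z)$, the signed update $S_\varepsilon$ extends analytically to $\varepsilon=0$, with

$$S_0(u_1,u_2,z)=(m_1u_1,\ m_2u_2,\ sz+cu_1u_2).$$

Let $\iota$ change the sign of the third coordinate. We solve

$$S_\varepsilon(\iota S_\varepsilon(1,1,z))=(1,1,z)$$

for $(m_1,m_2,z)$. At $\varepsilon=0$, the equations are

$$m_1^2=1,\qquad m_2^2=1,\qquad -s(sz+c)+cm_1m_2-z=0.$$

They have the solution $m_1=m_2=1$, $z=|c|(s-1)/(s^2+1)>0$. The Jacobian there is triangular with diagonal $2,2,-(s^2+1)$. So the solution persists for small $\varepsilon>0$.

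At $\varepsilon=0$, the intermediate point $\iota S_0(1,1,z)$ is $(1,1,z')$ with $z'=|c|(s+1)/(s^2+1)>z$. For small $\varepsilon>0$, the two points therefore remain distinct and have positive coordinates. Hence $|S_\varepsilon|$ exchanges them. □

*Proof of (b)* By scaling, assume $\alpha=1$. First let $\beta=\infty$. Label a shortest cycle $1,\dots,\ell$. It has no chords. Write the state as $(y,z)$, where $z=B_{1\ell}$ and $y$ lists all other edges. Write the signed update as $(Y,Z)$. We use maximum norms and their induced operator norms.

*Step 1: the data.* Give each edge $e$ of the cycle its own channel, with levels $\delta_e/2$ and $-\delta_e/2$ at its two ends. Take $\delta_e=2w_e/3$ for $e=\{1,\ell\}$, and $\delta_e=w_e/2$ for the edges of the path $1,\dots,\ell$. In one extra channel, give the cycle the levels $(\Lambda_1,\Lambda_1,-\Lambda_1,\dots,-\Lambda_1)$. Set $K-\ell-2$ of the remaining $MN-3\ell$ levels to $\Lambda$, and the others to $-\Lambda$.

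For bounded $B$ and large $\Lambda_1$ and $\Lambda$, the matrix $H$ is nonsingular and has exactly $K$ positive eigenvalues. Levels tending to $\pm\infty$ decouple, with locally uniform convergence of the spectral projector and its first derivatives in $B$. This follows by taking Schur complements in the resolvent integrals.

If $\Lambda\to\infty$ and then $\Lambda_1\to\infty$, the signed update therefore tends in $C^1$ to

$$B_e\mapsto\frac{w_eB_e}{\sqrt{\delta_e^2+4B_e^2}}\ \text{ on the cycle},\qquad B_e\mapsto0\ \text{ elsewhere}.$$

This limit map fixes $(y^0,0)$, where $y^0_e=\sqrt3\,w_e/4$ on the path and $y^0_e=0$ elsewhere. Its Jacobian there is diagonal, with entries $1/4$ or $0$ for $y$ and $3/2$ for $z$.

Fix a small cube $\Omega$ centered at $(y^0,0)$. Every sufficiently $C^1$-close map satisfies, on $\Omega$,

$$\|\partial_yY\|\le\tfrac12,\qquad\|\partial_zY\|\le\tfrac1{10},\qquad\|\partial_yZ\|\le\tfrac1{10},\qquad|\partial_zZ-\tfrac32|\le\tfrac1{10}.\tag{9}$$

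For such a map, the contraction $y\mapsto|Y(y,0)|$ has a fixed point $y^*$ near $y^0$, and $a=-Z(y^*,0)$ is near zero. Both depend continuously on the map.

We claim that $a>0$ when $\Lambda=\infty$ and $\Lambda_1$ is large and finite. At $z=0$, only the extra channel contributes to $Z$. Its restriction to the cycle is tridiagonal, with eigenvalues $\eta_1,\eta_2>0>\eta_3,\dots,\eta_\ell$. The corner entry of its resolvent at $t$ is $\prod_{\rm path}y_e/\prod_j(t-\eta_j)$. Hence

$$Z(y^*,0)=w_{1\ell}\Big(\prod_{\rm path}y^*_e\Big)\,\psi[\eta_1,\eta_2],\qquad\psi(t)=\prod_{j\ge3}(t-\eta_j)^{-1}.$$

Since $\psi'<0$ on $(0,\infty)$, the claim follows.

Fix such a $\Lambda_1$, and then a large finite $\Lambda$. On compact sets of matrices with $\lambda_K>\lambda_{K+1}$, we have $P_\beta\to P_\infty$ in $C^1$ as $\beta\to\infty$. Indeed, $\mu$ tends to the middle of the gap and is $1$-Lipschitz in the spectral norm of $H$. So (9) holds, with $a$ small and positive, for all sufficiently large $\beta\le\infty$ and all data in a neighborhood of those constructed.

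*Step 2: the orbits.* Let

$$U=\{(y,z):y\ge0,\ \|y-y^*\|\le a/2,\ 0\le z\le1.1a\}\subset\Omega.$$

On $U$, (9) gives $\|\,|Y|-y^*\|\le0.36a$ and $-1.05a\le Z\le0.81a$. So $U$ is invariant under the iteration, and it has positive measure.

The *itinerary* of an orbit records, at each step, whether $Z\ge0$. Consider two starts in $U$ with the same $y$ and the same itinerary, and let $(\tilde y_n,\tilde z_n)$ be the difference of their orbits. If $\|\tilde y_n\|\le|\tilde z_n|$, then (9) gives

$$\|\tilde y_{n+1}\|\le0.6\,|\tilde z_n|,\qquad|\tilde z_{n+1}|\ge1.3\,|\tilde z_n|.$$

Since $\tilde y_0=0$, induction gives $|\tilde z_n|\ge1.3^n|\tilde z_0|$. As $U$ is bounded, the two starts coincide.

A fixed point in $U$ has $Z\ne0$. Otherwise it would have $z=0$, which forces $Z\le-0.95a$. Every convergent orbit in $U$ therefore has an eventually constant itinerary, and there are only countably many of these. For each $y$, only countably many $z$ thus give a convergent orbit. By Fubini's theorem, the iteration fails to converge from almost every start in $U$. □

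*Adjacency matrices.* For $\beta=\infty$, choose rational diagonal data in the open set above. After scaling $(A,\alpha)$ and shifting $A$, the levels are negative integers $-s_{m\nu}$. Let $k$ be a large common multiple of the $s_{m\nu}$.

Let graph $m$ be the disjoint union, over $\nu$, of the complete multipartite graphs on $k$ vertices with parts of size $s_{m\nu}$. Use the same vertex set for component $\nu$ in every graph. That component has eigenvalue $k-s_{m\nu}$ on its constant vector, and its other eigenvalues are nonpositive.

On vectors that are constant on each component, the new block matrix acts as the old one plus $kI$. On their orthogonal complement, its eigenvalues are at most $\|B\|_2$. For large $k$, the two iterations therefore coincide on $U$.
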